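# When Fourier Windows Are Optimal: How Many Coefficients It Takes to Propagate Waves in Weak Band-Limited Media

Claude

*Autonomous unpublished manuscript*

## Abstract

The Windowed Fourier Propagator (WFP) of Cai et al. predicts a window of medium-dependent Fourier coefficients for each driving frequency and combines the windows linearly. We ask how many coefficients are needed if the windows may be replaced by any fixed family of linear operators. We answer this up to constants on the torus of dimension $d\ge2$, for zero-mean band-limited media of small contrast $\epsilon$, at fixed mean-square accuracy over all frequencies up to $K$. The frequency $K\ge1/\epsilon$ and the time $T\gtrsim1$ may be as large as any fixed power of $1/\epsilon$. Fourier windows need on the order of $(\epsilon K^2)^d$ coefficients. The optimal number is this count multiplied by
$$\min\{1,\ (\epsilon Kw)^d,\ w(\epsilon T)^{d-1}\},\qquad w=\epsilon+\epsilon^2T.$$
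At a fixed time, the WFP can therefore be compressed by a factor $\epsilon^d$ and no further. For $K\ge\epsilon^{-2}$, the gain disappears at $T\asymp\epsilon^{-1-1/d}$. For later times in our range, no fixed family of operators improves on Fourier windows by more than a constant factor.

**Highlights**

- Matching upper and lower bounds in contrast, frequency and time, without logarithmic losses.
- Explicit compressed propagators that preserve superposition.
- A lower bound that holds however the coefficients are computed from the medium.

## 1. Introduction

The solution of a wave equation is linear in the initial state and nonlinear in the medium. A learned solver can respect this by computing coefficients from the medium alone and using them to assemble a linear operator. The number of coefficients is then a basic measure of its size.

The WFP [1] is a solver of this kind. For each of $N$ driving frequencies it outputs a window of radius $r$, so it uses $N(2r+1)^d$ coefficients. The design is supported by a first-order expansion for $\eta=\epsilon T|k|\ll1$ [1, Theorem 1], and $r$ is left as a hyperparameter. This leaves open how large the windows must be when $\eta\gtrsim1$, and whether another representation could be much smaller. We settle both questions for weak band-limited media over polynomial ranges of time and frequency.

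### 1.1 Related Works

**Expansions in fixed operators.** Discrete symbol calculus [2] and matrix probing [3] expand an operator in basis operators chosen in advance. They need few terms for operators with smooth pseudodifferential symbols. The symbols of wave propagators oscillate with the medium. Our upper bounds use the familiar device of removing a known phase and approximating the remainder on frequency cells, as in [4].

**Wave packet representations.** At a fixed time, wave propagators in smooth media are sparse in curvelets [5]. The positions of the large entries follow the rays and so depend on the medium. Here the representation must be fixed before the medium is known.

**Lower bounds for linear reconstruction.** Greif and Urban [6] proved slow decay of the Kolmogorov width for a one-dimensional wave with discontinuous data and a varying constant speed. Lanthaler et al. [7] proved related bounds for operator learning. Both concern families of solutions, whereas we treat families of solution operators. The closest method is that of Engquist and Zhao [8] and Bryson, Zhao and Zhong [9], who turn decorrelation estimates into dimension bounds through a covariance operator. We use their trace inequality. We know of no earlier two-sided estimate for the propagators studied here.

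**Quasimodes and oscillatory integrals.** Quasimodes attached to invariant tori are classical [10], and we need only an elementary finite-order version. Our $L^2$ bounds for oscillatory operators follow Hörmander's argument [11].

### 1.2 The Method and Contributions

Under the assumptions of Theorem 1, we obtain three results.

1. **The size of the windows.** Radius $O(\epsilon K)$ suffices throughout the time range. No medium-independent choice of Fourier entries saves more than a constant factor.
2. **Compressed propagators.** Sharing coefficients among driving frequencies reduces the count by the factor in the abstract.
3. **A matching lower bound.** No fixed family of operators does better, even on an explicit family of media with $5d$ parameters.

The main difficulty is the lower bound at long times, when wavefronts have wrapped around the torus many times and interfere. We show that the covariance of a random propagator, after a small part is removed, is dominated by that of a model built from shifts of the free propagator. The model is then analysed by counting lattice points.

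***Paper organization.*** Section 2 defines the problem. Section 3 states the theorem and factorizes the propagator. Sections 4 and 5 prove the upper and lower bounds, and Section 6 discusses their scope. Appendix A contains the lattice count.

## 2. The wave equation

Give $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ its normalized measure, and let $\phi_k(x)=e^{ik\cdot x}$. Let $\mathcal P$ be the set of real functions
$$p=\sum_{0<|m|_\infty\le r_c}\hat p_m\phi_m,\qquad \|p\|_\infty\le1 .$$
These are the media of [1, Theorem 1], restricted to the frequencies that the WFP receives as input. We consider
$$\partial_t^2u+\mathcal L_pu=0,\qquad \mathcal L_p=-\nabla\cdot(1+\epsilon p)\nabla,\qquad \partial_tu(\cdot,0)=0 .$$
The map from $u(\cdot,0)$ to $u(\cdot,T)$ is $W_p=\cos(T\sqrt{\mathcal L_p})$.

### 2.1 Superposition and linear decoders

Let $\Pi$ project onto the frequencies $|k|\le K$, and let $N$ be its rank. On Hilbert–Schmidt operators we use the norm $\|B\|_K=N^{-1/2}\|B\|_{\rm HS}$. Thus $\|(W_p-B)\Pi\|_K^2$ is the mean squared error of $B$ on the $N$ plane waves.

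**Definition 2.1.** A *linear decoder* is a finite-dimensional complex space $V$ of Hilbert–Schmidt operators. It is *$\delta$-accurate* if
$$\sup_{p\in\mathcal P}\ \min_{B\in V}\|W_p\Pi-B\|_K\le\delta .$$
It is a *Fourier pattern* if it is spanned by matrix units $\langle\cdot,\phi_k\rangle\phi_{k'}$. Let $n_\delta$ be the least dimension of a $\delta$-accurate decoder, and $n_\delta^{\rm win}$ the least dimension of a $\delta$-accurate Fourier pattern.

Every solver of the form $\sum_{j\le n}a_j(p)B_j$ uses a decoder of dimension at most $n$, whatever the functions $a_j$ are. The WFP uses the Fourier pattern $\{|k|\le K,\ |k'-k|_\infty\le r\}$.

### 2.2 The scales of the problem

Throughout, we write
$$\lambda=\epsilon K,\qquad \mu=\epsilon^2TK,\qquad w=\epsilon+\epsilon^2T,\qquad \Lambda=\lambda+\mu=Kw .$$

The following picture is motivation only. Along a typical ray, the wave vector changes by about $\lambda$. The ray is displaced by about $\epsilon T$ sideways and by about $w$ along its direction. After the free phase is removed, the windows should therefore be nearly constant on radial needles in frequency space, of length $1/w$ and width $1/(\epsilon T)$. For $T>1/\epsilon$ these needles are thinner than the lattice spacing. Their volume nevertheless exceeds one until $T\asymp\epsilon^{-1-1/d}$.

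## 3. The number of coefficients

### 3.1 Problem Setup and Preliminaries

Fix integers $d\ge2$, $r_c\ge3$ and $A\ge2$, and an accuracy $0<\delta<1/\sqrt2$. We assume
$$\epsilon^{-1}\le K\le\epsilon^{-A},\qquad A^{-1}\le T\le\epsilon^{-A}. \tag{1}$$
Implied constants depend only on $d,r_c,A,\delta$ and on choices made in terms of them. We always take $\epsilon$ small enough, and $o(1)$ refers to $\epsilon\to0$, uniformly under (1).

We write $D=-i\nabla$ and $\omega(z)=z/|z|$. The operator $M_m$ is multiplication by $\phi_m$, and $|v|_{\mathbb T}$ is the distance from $v$ to $2\pi\mathbb Z^d$ (or to $2\pi\mathbb Z$ for a scalar). Unmarked norms are $L^2$ norms or operator norms.

We use van der Corput's estimate in the following form [12, Theorem 2.9]. Let $t_0\ge2$, and let $\varphi$ be a smooth real function on an interval $I$ of length at most $K$. If $|\varphi^{(t)}|\asymp XK^{-t}$ for $1\le t\le t_0$, then
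$$\Big|\sum_{k\in I\cap\mathbb Z}e^{i\varphi(k)}\Big|\lesssim K\Big(X^{-1}+(XK^{-t_0})^{1/(2^{t_0}-2)}\Big). \tag{2}$$

### 3.2 Main Result

**Theorem 1 (Optimal Size of a Linear Decoder).** *Let $d,r_c,A,\delta$ be as above. There is $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and all $K,T$ satisfying (1),*
$$n_\delta^{\rm win}\asymp(K\lambda)^d,\qquad n_\delta\asymp\Gamma\,(K\lambda)^d,\qquad \Gamma:=\min\{1,\ (\lambda w)^d,\ w(\epsilon T)^{d-1}\}.$$
*The first bound is attained by windows of radius $O(\lambda)$. Both lower bounds hold already for the family (7) below.*

Put $T_*=\max\{\epsilon^{-1-1/d},\ \epsilon^{-3}K^{-1}\}$. Substituting the value of $w$ gives
$$\frac{n_\delta}{n_\delta^{\rm win}}\asymp\begin{cases}\epsilon^d\min\{T^{d-1},\lambda^d\},&T\le1/\epsilon,\\[2pt] \min\{1,(T/T_*)^d\},&T\ge1/\epsilon.\end{cases}$$
Within (1), Fourier windows are thus optimal up to constants exactly when $T\gtrsim T_*$. At a fixed time, $n_\delta\asymp(\epsilon K)^{2d}$.

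The restriction on $\delta$ is natural. By Lemmas 4 and 5 below, the zero operator has error $1/\sqrt2+o(1)$.

### 3.3 Factorization of the propagator

Let $\mathcal G$ be the set of $\xi$ with $0<|\xi|<1$ such that

- $m\cdot\xi\ne0$ for all $m\in\mathbb Z^d$ with $0<|m|_\infty\le2Ar_c$;
- $\partial_j^t|\xi|\ne0$ for $1\le j\le d$ and $1\le t\le A+3$;
- $\sum_j\omega_j(\xi)^4\ne1/4$.

Since $d\ge2$, each condition removes the zeros of a nonzero analytic function on $\mathbb R^d\setminus\{0\}$. So $\mathcal G$ is open and has full measure in the unit ball.

Let $0<\kappa<1$, to be chosen in terms of $\delta$. Fix $b\in C_c^\infty(\mathcal G)$ with $0\le b\le1$, such that the mean of $1-b^2$ over the unit ball is less than $\kappa^2$.

**Lemma 2 (Quasimodes).** *There are real functions $s(x,\xi)$ and $g(\xi)$, depending on $p,\epsilon,K$ and vanishing for $\xi$ outside a fixed compact subset of $\mathcal G$, with all derivatives in $(x,\xi,p)$ bounded, such that $\psi_k=\phi_ke^{i\lambda s(\cdot,k/K)}$ satisfies*
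$$\big\|W_p\psi_k-\cos\big(T|k|+\mu g(k/K)\big)\psi_k\big\|\lesssim\epsilon\qquad(k/K\in\operatorname{supp}b).$$
*On a fixed neighbourhood of $\operatorname{supp}b$, we have $s=s_0+O(\epsilon)$ and $g=g_0+O(\epsilon)$ with all derivatives, where*
$$s_0=-\frac{|\xi|^2}2\sum_m\frac{\hat p_m\phi_m(x)}{i\,m\cdot\xi},\qquad g_0=\frac{|\xi|}2\sum_m|\hat p_m|^2\Big(\frac{|m|^2}{4(m\cdot\omega(\xi))^2}-1\Big). \tag{3}$$

*Proof.* Put $\hbar=1/K\le\epsilon$, $\xi=k/K$ and $\Psi=\phi_ke^{iKS}$, with $S=\sum_{n=1}^{2A}\epsilon^nS_n$. Then
$$\frac{\mathcal L_p\Psi}{K^2\Psi}=(1+\epsilon p)(\xi+\nabla S)\cdot(\xi+\nabla S)-i\hbar\nabla\cdot\big((1+\epsilon p)(\xi+\nabla S)\big).$$
Treat $\hbar$ as an independent parameter. The coefficient of $\epsilon^n$ is $(2\xi\cdot\nabla-i\hbar\Delta)S_n+R_n$. Inductively, $R_n$ is a trigonometric polynomial of degree at most $nr_c$, determined by $p,S_1,\dots,S_{n-1}$.

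Let $E_n$ be the mean of $R_n$, and choose $S_n$ of mean zero so that this coefficient equals $E_n$. The divisors $i(2\xi\cdot m+\hbar|m|^2)$ are bounded away from zero near $\operatorname{supp}b$. Hence $S_n$ and $E_n$ are smooth in $(\xi,\hbar)$, polynomial in $p$, and real at $\hbar=0$.

Since $p$ has mean zero, $E_1=0$. At $\hbar=0$ we have $S_1=s_0$, and $E_2$ is the mean of $|\nabla s_0|^2-|\xi|^2p^2$, which is $2|\xi|g_0$. Define
$$s=\epsilon^{-1}\operatorname{Re}S,\qquad |\xi|+\epsilon^2g=\Big(|\xi|^2+\sum_n\epsilon^n\operatorname{Re}E_n\Big)^{1/2}.$$
Multiply $s$ and $g$ by a cutoff in $\xi$ that equals one near $\operatorname{supp}b$. The stated expansions follow.

Let $\Omega=|k|+\epsilon^2Kg(\xi)$. Because $\mathcal L_p$ is self-adjoint, replacing an approximate eigenvalue by its real part does not increase the residual. So $\|(\mathcal L_p-\Omega^2)\Psi\|\lesssim K^2\epsilon^{2A+1}$. For $t\ge0$ we have $|\cos T\sqrt t-\cos T\Omega|\le T|t-\Omega^2|/\Omega$. The spectral theorem now gives
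$$\|(W_p-\cos T\Omega)\Psi\|\lesssim TK\epsilon^{2A+1}\le\epsilon .$$
Finally, $K\operatorname{Im}S=O(\epsilon)$, so $\|\Psi-\psi_k\|\lesssim\epsilon$. ∎

For $z\in\mathbb R^d$, define
$$Q_z\phi_n=\phi_ne^{i\lambda s(\cdot,(z+n)/K)}\quad(n\in\mathbb Z^d),\qquad Q=Q_0 .$$
Then $Q\phi_k=\psi_k$, and $M_{-k}QM_k=Q_k$ for $k\in\mathbb Z^d$.

**Lemma 3 (Almost Unitarity).** *Uniformly in $z$,*
$$\|Q_z^*Q_z-I\|+\|Q_zQ_z^*-I\|+\|\nabla_zQ_z\|\lesssim\epsilon,$$
$$\|[D_j,Q_z]\|\lesssim\lambda,\qquad \|[D_j,[D_j,Q_z]]\|\lesssim\lambda^2 .$$

*Proof.* Let $Q_z[a]$ be defined like $Q_z$ with an extra factor $a(x,(z+n)/K)$, where $a$ and its $x$-derivatives are bounded. The inner product of its columns $n\ne n'$ is an oscillatory integral with phase $|n-n'|\varphi(x)$. Since $\lambda/K=\epsilon$, the gradient of $\varphi$ is a constant unit vector plus $O(\epsilon)$, and its higher derivatives are $O(\epsilon)$.

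Integration by parts bounds this inner product by $O(|n-n'|^{-d-1})$, with an extra factor $\epsilon$ when $a=1$. Schur's test gives $\|Q_z[a]\|\lesssim1$ and $Q_z^*Q_z=I+O(\epsilon)$.

The operator $Q_z$ is injective and $Q_z-I$ has finite rank, so $Q_z$ is invertible. Hence $Q_zQ_z^*=I+O(\epsilon)$ as well. The remaining bounds follow from
$$\nabla_zQ_z=i\epsilon Q_z[\nabla_\xi s],\qquad [D_j,Q_z[a]]=Q_z[\lambda a\,\partial_{x_j}s+D_ja].\qquad∎$$

Set
$$f_0(z)=b(z/K)e^{iT|z|},\qquad f_p(z)=f_0(z)e^{i\mu g(z/K)},$$
$$U_p=Qf_p(D)Q^*,\qquad \widetilde W_p=\tfrac12(U_p+U_p^*).$$

**Lemma 4 (Factorization).** $\|W_p\Pi-\widetilde W_p\|_K\le2\kappa$.

*Proof.* The choice of $b$ gives $\|\Pi-b(D/K)\|_K\le\kappa$. Also
$$\|(b(D/K)-b(k/K))\psi_k\|\lesssim K^{-1}\big\||D-k|\psi_k\big\|\lesssim\epsilon,$$
and the left side vanishes for $|k|>K$. With Lemma 3, this gives $\|b(D/K)-Qb(D/K)Q^*\|_K\lesssim\epsilon$. Now apply the contraction $W_p$ and use Lemma 2. ∎

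The lower bound also requires that waves do not refocus where they started.

**Lemma 5 (No Revival).** *We have $\big|\|\widetilde W_p\|_K-2^{-1/2}\big|\le2\kappa$. Moreover, there is a fixed smooth function $\chi(x,y)$, vanishing near each set $\{x_j=y_j\}$, such that the operator $U_p^\sharp$ with kernel $\chi(x,y)U_p(x,y)$ satisfies $\|U_p-U_p^\sharp\|_K\le\kappa$.*

*Proof.* Fix an integer $J\ge2$. We claim that, for $0<|n|\le J$,
$$\frac1N\sum_kf_p(k)^2=o(1),\qquad \Big|\frac1N\sum_kf_p(k+n\mathbf e_j)\overline{f_p(k)}\Big|\le\frac C{|n|}+o(1), \tag{4}$$
with $C$ independent of $J$.

In terms of $\xi=k/K$, the two phases are $2TK(|\xi|+o(1))$ and $Tn(\partial_j|\xi|+o(1))$, with all derivatives. Localize smoothly to small cubes in $\mathcal G$, sum along lines parallel to $\mathbf e_j$, and remove the smooth weights by partial summation. By the definition of $\mathcal G$, estimate (2) applies with $t_0=A+2$ and with $X=2TK$ or $X=T|n|$. Since $A^{-1}\le T\le K^A$, this proves (4).

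By Lemma 3 and (4),
$$\|\widetilde W_p\|_K^2=\frac1{2N}\sum_kb(k/K)^2+o(1),$$
which gives the first assertion.

Next consider the average $J^{-1}\sum_{n=1}^JM_{-n\mathbf e_j}U_pM_{n\mathbf e_j}$. Where $|x_j-y_j|_{\mathbb T}\le1/J$, its kernel has modulus at least $\frac12|U_p(x,y)|$. By Lemma 3, the average is within $O(\epsilon J)$ in $\|\cdot\|_K$ of
$$Q\Big(\frac1J\sum_{n=1}^Jf_p(D+n\mathbf e_j)\Big)Q^*.$$
By (4), the squared norm of this operator is $O(J^{-1}\log J)+o(1)$. Choose $J$ large, and choose $0\le\chi\le1$ equal to one wherever $\min_j|x_j-y_j|_{\mathbb T}\ge1/J$. ∎

## 4. Compressed windowed propagators

We now prove the upper bounds. Take $\kappa=\delta/5$, and let $\sigma$ be a small constant. By Lemma 4, it suffices to approximate $U_p$ within $2\kappa+O(\sigma)$. The operator $U_p^*$ is treated in the same way, with $\overline{f_p}$ in place of $f_p$, and this at most doubles the dimension.

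### 4.1 Windows and shared dictionaries

For real $z$, define the *dictionary*
$$\Sigma_p(z)=e^{-iT|z|}Q_zf_p(z+D)Q_z^*\phi_0\in L^2(\mathbb T^d).$$
At lattice points, $U_p\phi_k=e^{iT|k|}\phi_k\Sigma_p(k)$.

**Lemma 6 (Regularity of the Dictionary).** *For $\kappa K/2\le|z|\le K$,*
$$\|\nabla_x\Sigma_p\|\lesssim\lambda,\qquad \|\nabla_z\Sigma_p\|\lesssim\epsilon T,\qquad \|\omega(z)\cdot\nabla_z\Sigma_p\|\lesssim w .$$

*Proof.* Since $D\phi_0=0$, the commutator bounds of Lemma 3 give the first estimate. They also give
$$\big\||D|^tQ_z^*\phi_0\big\|\lesssim\lambda^t,\qquad t=1,2. \tag{5}$$

A $z$-derivative that falls on $Q_z$ or $Q_z^*$ contributes $O(\epsilon)$. For the middle factor,
$$\nabla_z\big(e^{-iT|z|}f_p(z+n)\big)=iT\big(\omega(z+n)-\omega(z)\big)e^{-iT|z|}f_p(z+n)+O(w).$$
The vector $\omega(z+n)-\omega(z)$ has length $O(|n|/K)$. Its component along $\omega(z)$ is minus half its squared length, which is $O(|n|^2/K^2)$.

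By (5), the full gradient is $O(w+T\lambda/K)=O(\epsilon T)$. The radial derivative is $O(w+T\lambda^2/K^2)=O(w)$. ∎

Discarding the inputs with $|k|<\kappa K/2$ costs at most $2\kappa$. Truncating each remaining $\Sigma_p(k)$ to the frequencies $|m|_\infty\le\lambda/\sigma$ costs $O(\sigma)$. The result is a WFP of radius $\lambda/\sigma$, so
$$n_\delta\le n_\delta^{\rm win}\lesssim(K\lambda)^d. \tag{6}$$

Now divide the annulus into polar cells $C$ of radial length at most $\sigma/w$ and angular diameter at most $\sigma/(\epsilon TK)$. Since $Kw\ge1$ and $\epsilon TK\ge1/A$, this takes $O_\sigma(Kw(\epsilon TK)^{d-1})$ cells. By Lemma 6, using one dictionary for each whole cell costs another $O(\sigma)$. The approximation lies in the span of
$$M_m\,1_C(D)\,e^{iT|D|},\qquad |m|_\infty\le\lambda/\sigma .$$
Therefore $n_\delta\lesssim w(\epsilon T)^{d-1}(K\lambda)^d$.

### 4.2 Windows on both sides

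It remains to prove $n_\delta\lesssim(\lambda w)^d(K\lambda)^d$. By (6), we may assume $\lambda w\le\sigma^2$.

Cover the ball $|z|\le K$ by $O_\sigma((Kw)^d)$ cubes $C$ of a grid of side $\sigma/w$, with centres $z_C$. Together they contain $O(N)$ lattice points. The function $e^{i\lambda s(\cdot,z_C/K)}$ is $O(\lambda)$-Lipschitz. By Jackson's theorem, it is uniformly within $O(\sigma)$ of a trigonometric polynomial $\tau_C$ of degree at most $\lambda/\sigma$. Put
$$Q'=Q\sum_C1_C(D),\qquad \widetilde Q=\sum_C\tau_C1_C(D),\qquad \tilde f=f_0\sum_Ce^{i\mu g(z_C/K)}1_C .$$

On one cube, $\lambda s$ and $\mu g$ vary by $O(\Lambda\sigma/(Kw))=O(\sigma)$. Hence $\|Q'-\widetilde Q\|_K\lesssim\sigma$ and $\|(f_p-\tilde f)(D)\|_K\lesssim\sigma$.

The degree of $\tau_C$ is at most the side of $C$. The terms of $\widetilde Q$ therefore have output frequencies with bounded overlap, and $\|\widetilde Q\|\lesssim1$. Since $U_p=Q'f_p(D)Q'^*$, we obtain
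$$\|U_p-\widetilde Q\tilde f(D)\widetilde Q^*\|_K\lesssim\sigma .$$
This approximation lies in the span of
$$M_m\,(1_Cf_0)(D)\,M_{m'},\qquad |m|_\infty,\ |m'|_\infty\le\lambda/\sigma .$$
The span has dimension $O_\sigma(\lambda^{2d}(Kw)^d)$, as required.

## 5. The lower bound

Take $\kappa=(2^{-1/2}-\delta)/6$. We use the media
$$p_\theta(x)=\sum_{j=1}^d\Big(\sum_{l=1}^2(\alpha_{jl}\cos lx_j+\beta_{jl}\sin lx_j)+\gamma_j\cos3x_j\Big), \tag{7}$$
where $\theta=(\alpha,\beta,\gamma)$ lies in a small ball around the point $\theta^0$ with $\alpha=\beta=0$ and $\gamma_j=1/(2d)$. These media belong to $\mathcal P$. We write $P_V$ for the orthogonal projection onto a decoder $V$.

### 5.1 Comparison with shifts of the free propagator

For $\nu=(m,n,q)\in\mathbb Z^{3d}$, define
$$B_\nu\phi_k=f_0(k-n)\,e^{iq\cdot(k-n)/K}\,\phi_{k+m}.$$

Choose $c_1>0$ with $|\xi|\ge2c_1$ on $\operatorname{supp}b$. Fix nonnegative Schwartz functions $\varphi_1,\varphi_2$ that are positive on $[-1,1]^d$, with $\varphi_1$ compactly supported and $\hat\varphi_2$ supported in the ball of radius $c_1/10$. Let $\pi_1$ and $\pi_2$ be the probability distributions on $\mathbb Z^d$ proportional to $\varphi_1(\cdot/\lambda)$ and $\varphi_2(\cdot/\Lambda)$. Set
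$$\mathcal E(V)=\sum_\nu\pi_1(m)\pi_1(n)\pi_2(q)\,\|P_VB_\nu\|_K^2 .$$

**Lemma 7 (Comparison).** *There is a probability distribution on the family (7) such that every decoder $V$ satisfies*
$$\mathbb E\|P_VU_p^\sharp\|_K^2\lesssim\sup_{V'}\mathcal E(V').$$
*The supremum is over decoders of the same dimension as $V$. It may be restricted to Fourier patterns if $V$ is one.*

*Proof.* For a function $G$ of $Z=(x,y,\xi)$, let $\operatorname{Op}(G)$ have kernel
$$\sum_kf_0(k)e^{ik\cdot(x-y)}G(x,y,k/K).$$
Then $U_p^\sharp=\operatorname{Op}(\chi e^{i\Theta})$, where
$$\Theta(Z)=\lambda\big(s(x,\xi)-s(y,\xi)\big)+\mu g(\xi).$$

*Step 1: two immersions.* Let $\Phi(Z)=\nabla_{\alpha,\beta}\big(s_0(x,\xi)-s_0(y,\xi)\big)$. By (3), its components are, up to nonzero constants, the real and imaginary parts of
$$\Phi_{jl}=\zeta_j(e^{ilx_j}-e^{ily_j}),\qquad \zeta_j=|\xi|^2/\xi_j,\qquad l=1,2 .$$
Write locally $x_j=X+Y$ and $y_j=X-Y$. On $\operatorname{supp}\chi$ we have $\sin Y\ne0$, and
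$$\Phi_{j1}=2i\zeta_je^{iX}\sin Y,\qquad \Phi_{j2}/\Phi_{j1}=2e^{iX}\cos Y .$$
A tangent vector annihilated by $d\Phi$ therefore has $dX=0$, then $dY=0$, then $d\zeta_j=0$. The map $\xi\mapsto(1/\zeta_j)_j$ is inversion in the unit sphere, so $d\xi=0$. Thus $\Phi$ is an immersion.

Also by (3),
$$g_0=\frac14\sum_j\Big(\gamma_j^2+\sum_l(\alpha_{jl}^2+\beta_{jl}^2)\Big)F_j(\xi),\qquad F_j=|\xi|\Big(\frac1{4t_j}-1\Big),\qquad t_j=\omega_j(\xi)^2 .$$
If $dF=0$ on a tangent vector, then $|\xi|\,dt_j=(t_j-4t_j^2)\,d|\xi|$ for each $j$. Summing over $j$ gives $(1-4\sum_jt_j^2)\,d|\xi|=0$. On $\mathcal G$ this forces $d|\xi|=0$, and then $d\xi=0$. So $F$ is an immersion too.

By a fixed finite partition of unity, it suffices to bound $\operatorname{Op}(G)$ for $G=\chi_1e^{i\Theta}$. Here $\chi_1$ is supported in a small ball on which
$$|\Phi(Z)-\Phi(Z')|\gtrsim|Z-Z'|,\qquad |F(\xi)-F(\xi')|\gtrsim|\xi-\xi'| .$$

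*Step 2: decorrelation.* For $Z,Z'$ in this ball, put
$$\Delta=\Theta(Z)-\Theta(Z'),\qquad \varrho=\lambda|Z-Z'|+\mu|\xi-\xi'| .$$
All $\theta$-derivatives of $\Delta$ are $O(\varrho)$. For $|\theta-\theta^0|\le\tau$, Step 1 and Lemma 2 give
$$|\nabla_{\alpha,\beta}\Delta|\ge c\lambda|Z-Z'|-C(\tau+\epsilon)\varrho,$$
$$|\nabla_\gamma\Delta|\ge c\mu|\xi-\xi'|-C\lambda|Z-Z'|-C(\tau+\epsilon)\varrho .$$
Add $c/(2C)$ times the second inequality to the first. For a small fixed $\tau$, common to all the balls, we obtain $|\nabla_\theta\Delta|\gtrsim\varrho$. This holds whatever the ratio $\mu/\lambda$ is. Give $\theta$ a fixed smooth density supported in $|\theta-\theta^0|<\tau$.

Since $|\xi|<1$, we may regard $G$ as a function on $\mathbb T^{3d}$. Let
$$\mathcal D=\big(1+\lambda^{-2}|D_x+D_y|^2+\lambda^{-2}|D_y|^2+\Lambda^{-2}|D_\xi|^2\big)^d .$$
Then $\mathcal DG=ae^{i\Theta}$, where $a$ and its $\theta$-derivatives are bounded. Integration by parts in $\theta$ gives
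$$\big|\mathbb E\,\mathcal DG(Z)\overline{\mathcal DG(Z')}\big|\lesssim(1+\varrho)^{-3d-1}.$$
By Schur's test, every $H\in L^2(\mathbb T^{3d})$ satisfies
$$\mathbb E|\langle\mathcal DG,H\rangle|^2\lesssim\lambda^{-2d}\Lambda^{-d}\|H\|^2 . \tag{8}$$

*Step 3: passage to operators.* The map $\operatorname{Op}$ sends the character $e^{i(m+n)\cdot x-in\cdot y+iq\cdot\xi}$ to $B_\nu$. On this character, $\mathcal D$ has eigenvalue
$$\ell(\nu)=\big(1+|m|^2/\lambda^2+|n|^2/\lambda^2+|q|^2/\Lambda^2\big)^d .$$
For any Hilbert–Schmidt operator $B$, it follows that
$$\langle\operatorname{Op}(G),B\rangle_K=\sum_\nu\widehat{\mathcal DG}(\nu)\,\ell(\nu)^{-1}\langle B_\nu,B\rangle_K .$$
Apply (8), and sum over $B$ in an orthonormal basis of $V$. This yields
$$\mathbb E\|P_V\operatorname{Op}(G)\|_K^2\lesssim\lambda^{-2d}\Lambda^{-d}\sum_\nu\ell(\nu)^{-2}\|P_VB_\nu\|_K^2 .$$

Tile $\mathbb Z^{3d}$ by boxes with sides $\lfloor\lambda\rfloor$ in $m,n$ and $\lfloor\Lambda\rfloor$ in $q$. The suprema of $\ell^{-2}$ over these boxes have a bounded sum, because $4d>3d$.

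For a box with corner $\nu_0$, the operator $B_{\nu_0+\nu}$ is a unimodular multiple of $X_0B_\nu Y_0$, where
$$X_0=M_{m_0+n_0},\qquad Y_0=e^{iq_0\cdot D/K}M_{-n_0}.$$
So the average of $\|P_VB_\nu\|_K^2$ over that box is $O(\mathcal E(X_0^*VY_0^*))$. The unitaries $X_0$ and $Y_0$ preserve the class of Fourier patterns. ∎

### 5.2 The dimension of the model

Put
$$\mathcal A=\{k\in\mathbb Z^d:c_1K\le|k|\le2K\},\qquad L=\frac{c_1}{10w},\qquad v_l(z)=T\big(\omega(z+l)-\omega(z)\big).$$
The next lemma is proved in Appendix A.

**Lemma 8 (Lattice Pairs).** *Let $h\ge1/\lambda$ and $0<\sigma\le1$. There is a set $E\subset\mathcal A$ with $|E|\lesssim\sigma K^d$ such that*
$$\#\big\{(k,l)\in(\mathcal A\setminus E)\times\mathbb Z^d:\ |l|\le L,\ |v_l(k)|_{\mathbb T}\le h\big\}\lesssim\sigma^{-d}K^d\Big(1+(hL)^d+L(hK/T)^{d-1}\Big).$$
*The constants do not depend on $h$ or $\sigma$.*

**Lemma 9 (Energy Captured by a Decoder).** *Uniformly in $0<\sigma\le1$, every decoder $V$ satisfies*
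$$\mathcal E(V)\lesssim\sigma+\Big(\frac{\dim V}{\sigma^d\,\Gamma(K\lambda)^d}\Big)^{1/2}.$$
*If $V$ is a Fourier pattern, then $\mathcal E(V)\lesssim\dim V/(K\lambda)^d$.*

*Proof.* A given matrix entry of $B_\nu$ is bounded by one and is nonzero for only one value of $m$. Since $\pi_1\lesssim\lambda^{-d}$, the second assertion follows.

For the first, consider
$$\mathcal K(k,k')=\sum_{n,q}\pi_1(n)\pi_2(q)f_0(k-n)\overline{f_0(k'-n)}\,e^{iq\cdot(k-k')/K}.$$
This vanishes unless $k,k'\in\mathcal A$. By Poisson summation in $q$, it also vanishes unless $l=k'-k$ satisfies $|l|\le L$.

The phase in the sum over $n$ is $T(|k-n|-|k+l-n|)$. Its gradient at $n=0$ is $v_l(k)$. As a function of $n/\lambda$, its derivatives of order $t\ge2$ are
$$O(\lambda^tT|l|K^{-t})=O(\epsilon^2T/w)=O(1).$$
The nonlinear part of the phase can thus be absorbed into the amplitude. Poisson summation in $n$ gives
$$|\mathcal K(k,k+l)|\lesssim\big(1+\lambda|v_l(k)|_{\mathbb T}\big)^{-d-1}. \tag{9}$$

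For each integer $t\ge0$, apply Lemma 8 with parameters $2^t/\lambda$ and $2^{-t}\sigma$. The resulting count is $O(4^{td}\sigma^{-d}K^d/\Gamma)$. The union $E$ of the exceptional sets has size $O(\sigma K^d)$. By (9),
$$\sum_{k,k'\notin E}|\mathcal K(k,k')|^2\lesssim\sigma^{-d}K^d/\Gamma . \tag{10}$$

Let $B_\nu'=B_\nu1_{E^c}(D)$, so that $\|B_\nu-B'_\nu\|_K^2\lesssim\sigma$. Let $\mathcal C$ be the average of the rank-one operators $\langle\cdot,B'_\nu\rangle_KB'_\nu$ with the weights defining $\mathcal E$.

Use the orthonormal basis $\sqrt N\langle\cdot,\phi_k\rangle\phi_{k+m}$. In this basis $\mathcal C$ is block diagonal in $m$, with entries $N^{-1}\pi_1(m)\mathcal K(k,k')$ for $k,k'\notin E$ and zero otherwise. By (10),
$$\operatorname{tr}\mathcal C^2\lesssim\sigma^{-d}\,\Gamma^{-1}(K\lambda)^{-d}.$$
As in [8, 9], Cauchy–Schwarz gives $\operatorname{tr}(P_V\mathcal C)\le(\dim V\cdot\operatorname{tr}\mathcal C^2)^{1/2}$. Since $\mathcal E(V)\lesssim\sigma+\operatorname{tr}(P_V\mathcal C)$, the lemma follows. ∎

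### 5.3 Proof of Theorem 1

The upper bounds were proved in Section 4. Suppose that $V$ is $\delta$-accurate on the family (7). By Lemmas 4 and 5,
$$\|P_V\widetilde W_p\|_K\ge2^{-1/2}-\delta-4\kappa=2\kappa .$$
Let $V^*$ be the space of adjoints of elements of $V$. Since $\|U_p-U_p^\sharp\|_K\le\kappa$, we get
$$\|P_VU_p^\sharp\|_K+\|P_{V^*}U_p^\sharp\|_K\ge2\kappa .$$
Square this inequality, take expectations, and apply Lemmas 7 and 9:
$$\kappa^2\lesssim\sigma+\Big(\frac{\dim V}{\sigma^d\,\Gamma(K\lambda)^d}\Big)^{1/2}.$$
Choosing $\sigma$ to be a small constant gives $\dim V\gtrsim\Gamma(K\lambda)^d$.

If $V$ is a Fourier pattern, then so is $V^*$. The second part of Lemma 9 then gives $\dim V\gtrsim(K\lambda)^d$. ∎

## 6. Conclusion and Discussion

In the regime (1), Theorem 1 measures how far the output size of the WFP can be reduced while keeping a linear decoder. At a fixed time, on the order of $\epsilon^{-d}$ driving frequencies can share one dictionary, and no other choice of basis does better. From time $T_*$ on, the original windows are optimal up to constants.

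The theorem counts medium-dependent coefficients for a full band of inputs. It does not bound trainable weights or running time, and it does not apply to solvers whose basis moves with the medium or to inputs known to be sparse. We have not tracked the dependence of the constants on $\delta$. Rough media, times tending to zero, and superpolynomial times or frequencies are not covered.

## Appendix A. Proof of Lemma 8

The pairs with $l=0$ number $O(K^d)$. If $h$ exceeds a small constant, the trivial bound $O(K^d(1+L^d))$ suffices. So assume that $h$ is small and $0<|l|\le L$. Put $R=T/K$ and $\rho=R|l|$. Note that
$$TL/K^2\le\lambda^{-2}\le h. \tag{11}$$

For $j\in2\pi\mathbb Z^d$, define
$$P(l,j)=K^{-d}\operatorname{vol}\{z:\ c_1K/2\le|z|\le3K,\ |v_l(z)-j|\le Ch\}.$$
By (11), $|\nabla v_l|\lesssim h$. Attaching unit cubes to lattice points shows that, for a suitable constant $C$, at most $K^dP(l,j)$ points $k\in\mathcal A$ satisfy $|v_l(k)-j|\le h$. We may assume $Ch\le1$.

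### A.1 A volume estimate

Use cylindrical coordinates $z=(z_\parallel,y\mathbf e)$ about the direction of $l$, with $y>0$ and $\mathbf e\in S^{d-2}$. Let $\beta+\gamma$ and $\beta-\gamma$ be the angles that $z$ and $z+l$ make with $l$. Then
$$v:=v_l(z)=(v_1,v_2\mathbf e),\qquad (v_1,v_2)=2T\sin\gamma\,(\sin\beta,-\cos\beta).$$
Since $|l|\le|z|/5$, the law of sines gives
$$\sin(\beta\pm\gamma)\asymp\sin\beta\asymp y/K,\qquad \gamma\asymp\frac{|l|}K\sin\beta,\qquad |v|\asymp\rho\sin\beta .$$

The map $(z_\parallel,y)\mapsto(v_1,v_2)$ is injective, because $\beta$ and $\gamma$ determine the triangle. Its Jacobian follows from
$$dz_\parallel\,dy=\frac{2|z||z+l|}{\sin2\gamma}\,d\beta\,d\gamma\asymp\frac{K^2}{|v|^2}\,dv_1\,dv_2 .$$

If $j=0$, then $y\lesssim Kh/\rho$, so $P(l,0)\lesssim(h/\rho)^{d-1}$. The sum over $l$ is $O(L(h/R)^{d-1})$, which is the last term in the lemma.

If $j=(j_\parallel,j_\perp)\ne0$, then $|v|\asymp|j|$ and $\sin\beta\asymp|j|/\rho$. The point $(v_1,|v_2|)$ lies within $Ch$ of $(j_\parallel,|j_\perp|)$. When $j_\perp\ne0$, one of $\pm\mathbf e$ lies within $O(h/|j_\perp|)$ of $j_\perp/|j_\perp|$. Hence
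$$P(l,j)\lesssim\frac{h^2}{|j|^2}\min\Big\{1,\frac h{|j_\perp|}\Big\}^{d-2}. \tag{12}$$
Since $v_1=|v|\sin\beta$, we also have $P(l,j)=0$ unless $|j|\lesssim\rho$ and $|j_\parallel|\lesssim1+|j|^2/\rho$.

### A.2 Summation over $j\ne0$

**Case 1: $|j_\perp|\ge1$.** Fix $l$ and a dyadic range $|j|\asymp J$, with $1\le J\lesssim\rho$. Comparison with an integral bounds the sum of $|j_\perp|^{2-d}$ over the admissible $j$ by $O(J(1+J^2/\rho))$. By (12), this range contributes $O(h^d(1/J+J/\rho))$. Summing over $J$ and then over $l$ gives $O((hL)^d)$.

In the remaining cases $|j_\perp|<1$. Then $|v_2|\le2$ and $v_1\ge5$. It follows that $\sin\beta\asymp1$, $|j|\asymp R|l|$ and $j_\parallel>0$.

**Case 2: $0<|j_\perp|<1$.** Consider dyadic ranges $|l|\asymp H$ and $|l\wedge j|=|l||j_\perp|\asymp X$, with $1\lesssim X\lesssim H$. Put $J=RH\gtrsim1$. We claim that there are $O(HJX^{d-1})$ such pairs $(l,j)$.

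Write $j=2\pi m$. After permuting Cartesian coordinates, assume $|m_1|=|m|_\infty$. There are $O(HJ)$ choices of $(l_1,m_1)$. Let $t$ be their greatest common divisor.

The integers $l_1m_a-l_am_1$, for $2\le a\le d$, are multiples of $t$ of size $O(X)$. They are not all zero, so $t\lesssim X$, and each has $O(X/t)$ possible values. Each value determines $m_a$ modulo $m_1/t$, which leaves $O(t)$ choices for $(m_a,l_a)$. This proves the claim.

By (12), these pairs contribute
$$\lesssim HJX^{d-1}\cdot h^dJ^{-2}(H/X)^{d-2}\lesssim h^dH^{d-1}X .$$
The dyadic sum over $X$ and $H$ is $O((hL)^d)$.

**Case 3: $j_\perp=0$.** If $d=2$, the sum of (12) over $j$ is $O(h^2)$ for each $l$, and we take $E=\emptyset$.

Let $d\ge3$. Write $l=an$ and $j=2\pi a'n$, where $n\in\mathbb Z^d\setminus\{0\}$ and $a,a'$ are coprime positive integers with $a'\asymp Ra$. The pairs with $a>\sigma/h$ contribute
$$\lesssim h^2\sum_{a'\ge1}a'^{-2}\sum_{\substack{a\asymp a'/R\\ a>\sigma/h}}(L/a)^{d-2}\ \lesssim\ h^2L\,(hL/\sigma)^{d-3}\ \lesssim\ \sigma^{-d}\big(1+(hL)^d\big).$$
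Here we first summed $|n|^{-2}$ over $0<|n|\le L/a$, and then used $\sum_{a\asymp a'/R}a^{-1}\lesssim1$.

Let $E$ be the set of $k\in\mathcal A$ with $|v_l(k)-j|\le h$ for some remaining pair, so that $a\le\min\{\sigma/h,L\}$. The vector $v_l(k)-Tl/|k|$ is parallel to $k+l$. Project $v_l(k)-j$ orthogonally to $k+l$. Since $\sin(\beta-\gamma)\asymp1$ and $|l|\ge a$, we obtain
$$\Big|\frac{aT}{|k|}-2\pi a'\Big|\lesssim h .$$

By (11), this inequality persists, with a larger constant, on the unit cube around $k$. For fixed $(a,a')$ it confines that cube to a spherical shell of volume $O(K^dh/a')$. Summing over $a'\asymp Ra$ and then over $a\le\sigma/h$ gives $|E|\lesssim\sigma K^d$. ∎
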